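# Performance Bounds on Policies Learned from Sample Backups Under Random Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a finite set of state-action value functions contains one whose Bellman error magnitude is at most $\varepsilon$. By a bound of Williams and Baird, the greedy policy for that function loses at most $2\varepsilon H$, where $H=1/(1-\gamma)$. This paper determines how much of that guarantee survives when the policy must be learned from transitions gathered by uniformly random actions, in a state space of unrestricted size. Training episodes start from a distribution $\mu$. The initial distribution used for evaluation and every next-state distribution are assumed to be at most $C\mu$. For $\gamma\ge1/2$, $\varepsilon\le H^{-2}$, and $C\ge16(k+2)^2$, the smallest expected loss that can be guaranteed from $k$-step episodes is, up to absolute constants,

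$$\varepsilon H\left(1+\gamma^k\min\left\{H,\frac{\log_2C}{1-\gamma^k}\right\}\right).$$

The lower bound holds for every learning algorithm and needs only two candidate functions. It also holds for episodes of any length if they contain at most $|A|^k/4$ transitions in all, where $|A|$ is the number of actions. In particular, isolated transitions give a loss of order $\varepsilon H^2$, which is the order that Williams and Baird had improved upon. With two actions and $C=H^3$, no number of transitions polynomial in $H$ gives a smaller order.

## 1 Introduction

This paper asks whether the performance bound of Williams and Baird (1993) can be extended from full backups to sample backups. Their Theorem 4.1 says that the greedy policy for a state-action value function with Bellman error magnitude $\varepsilon$ loses at most $2\varepsilon/(1-\gamma)$. This saves a factor of order $1/(1-\gamma)$ over the bound obtained from the results of Singh and Yee (1994). In their discussion, Williams and Baird observe that reducing the maximum norm of the residual seems to require exact expectations, and they propose extending the theory to training on individual samples.

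We show that when the samples come from random exploration, the saved factor can be lost again, whatever algorithm is used. We also find the rate at which more data wins it back. Write $H=1/(1-\gamma)$, and let $C$ measure how well the starting distribution covers the transitions. Under the conditions of Corollary 4.2, which allow the number $m$ of transitions to range from a polynomial up to $|A|^H$ provided $C$ is at least of order $\log^2_{|A|}m$, the optimal loss is

$$\Theta\left(\varepsilon H^2\min\left\{1,\frac{\log_2C}{\log_{|A|}m}\right\}\right).$$

In this range, improving on $\varepsilon H^2$ by a large factor $\kappa$ costs $C^{\Theta(\kappa\log|A|)}$ transitions.

The closest earlier result is that of Xie and Jiang (2021, Theorem 2). They use the same coverage condition and select a value function from isolated transitions by pairwise comparisons. If the best candidate is at maximum norm distance $\varepsilon_0$ from the optimal value function, their loss is at most $(4+8\sqrt{C|A|})\,\varepsilon_0H^2$ plus a sampling term. Our results for isolated transitions show that the factor $H^2$ is necessary, and that the factor $\sqrt{C|A|}$ can be removed when a bound on $\varepsilon_0$ is supplied. The comparison is direct, because our upper bound assumes only a small Bellman error, while our examples also have $\varepsilon_0\le\varepsilon/2$.

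Several negative results of other kinds are known. The Bellman error cannot in general be estimated without repeated samples at a state (Baird, 1995; Sutton & Barto, 2018, Section 11.6). Foster et al. (2022) and Jia et al. (2024) prove sample size lower bounds under weaker coverage conditions, for classes containing the exact value function. Under the present condition that case is learnable from polynomially many samples. Amortila, Jiang, and Szepesvári (2023) show that an error amplification of order $H$ is unavoidable when estimating a fixed policy's value function from aliased transitions, but an error in estimated values need not cause a loss in control. Losses of order $\varepsilon H^2$ are also familiar for approximate value and policy iteration, where nonstationary policies remove one factor of $H$ (Scherrer & Lesner, 2012). Our lower bound allows the policy to depend on its entire history.

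The lower bound, in Section 4, is the main result. We give the matching upper bound first, in Section 3, because its proof explains the form that the example has to take.

## 2 Markov Decision Problem and Learning Model

Let $X$ and $A$ be finite sets of states and actions, with $|A|\ge2$. Transition probabilities are written $p^a_{xy}$. Rewards are random, lie in $[-1,1]$, and have means $R(x,a)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The return of a policy $\pi$ is $V^\pi$, and the optimal value functions are $V^*$ and $Q^*$. All norms are maximum norms.

For a state-action value function $Q$, put

$$V_Q(x)=\max_aQ(x,a),\qquad BQ(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}V_Q(y),$$

and fix a greedy policy $\pi_Q$. The *Bellman error magnitude* of $Q$ is $\|BQ-Q\|$. Since $B$ is a $\gamma$-contraction with fixed point $Q^*$,

$$\|Q-Q^*\|\le H\|BQ-Q\|,\qquad \|BQ-Q\|\le2\|Q-Q^*\|.\tag{1}$$

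We also use the inequality $|V_Q(x)-V_{Q'}(x)|\le\max_a|Q(x,a)-Q'(x,a)|$.

Along a trajectory $x_0,a_0,r_0,x_1,\ldots$, the *temporal difference (TD) errors* of $Q$ are

$$\delta^Q_t=r_t+\gamma V_Q(x_{t+1})-Q(x_t,a_t).$$

Given the history through $a_t$, the mean of $\delta^Q_t$ is $(BQ-Q)(x_t,a_t)$. Telescoping gives

$$\sum_{t\ge0}\gamma^tr_t-V_Q(x_0)=\sum_{t\ge0}\gamma^t\delta_t^Q-\sum_{t\ge0}\gamma^t\big[V_Q(x_t)-Q(x_t,a_t)\big].\tag{2}$$

Fix $C\ge2$, $N\ge2$, and $0<\varepsilon\le1$. A *learning problem* consists of a Markov decision problem, two distributions $\mu$ and $\rho$ on $X$, and a set $\mathcal Q$ of at most $N$ *candidates*, which are state-action value functions of norm at most $H$. Call a distribution $\nu$ *covered* if $\nu\le C\mu$. We make two assumptions.

1. The distribution $\rho$ and all next-state distributions $p^a_{x\cdot}$ are covered.
2. Some candidate $Q^\circ$ satisfies $\|BQ^\circ-Q^\circ\|\le\varepsilon$.

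The first is the condition used by Munos (2003) and by Xie and Jiang (2021), often called pushforward concentrability. It implies that if $x_0$ has a covered distribution, then so does every $x_t$, under any policy.

A *learner* is told $X,A,\gamma,\mu,\rho,\mathcal Q,C$, and $\varepsilon$. It receives independent episodes of prescribed positive lengths, each starting from $\mu$ and using independent uniformly random actions. It then returns a policy $\pi$, which may be randomized and may depend on all past states, actions, and rewards. Writing $J(\pi)=\sum_x\rho(x)V^\pi(x)$ and $J^*=\sum_x\rho(x)V^*(x)$, we define its *expected loss* as $E\{J^*-J(\pi)\}$.

We consider two ways of limiting the data. In each, the number and lengths of the episodes are fixed before the problem is chosen, and the size of $X$ is unrestricted.

- $L_{\rm len}(k)$ is the infimum of the worst-case expected loss over learners that use some finite number of episodes of length $k$.
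- $L_{\rm tot}(m)$ is the same infimum over learners whose episodes contain at most $m$ transitions in all.

The results are expressed through the quantity

$$\Lambda_k=\gamma^k\min\left\{H,\frac{\log_2C}{1-\gamma^k}\right\}.$$

## 3 Results For Learners That Test Candidates

In this section the learner discards candidates that fail certain tests and acts greedily on one that remains. We write $E^\pi_\nu$ for expectation when $\pi$ is run from the initial distribution $\nu$.

### 3.1 Full Backups

For comparison, we first note that full backups at polynomially many points recover the Williams–Baird bound up to an additive $\varepsilon$. The telescoping argument is standard (cf. Xie & Jiang, 2020).

**Proposition 3.1** *Suppose the residual $BQ-Q$ of every candidate is revealed at $n$ independent pairs $(x,a)$, with $x$ drawn from $\mu$ and $a$ uniform. If $n\ge8C|A|H^2\varepsilon^{-1}\ln(4NH/\varepsilon)$, then an expected loss of at most $2\varepsilon H+\varepsilon$ is attainable.*

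*Proof.* Choose any $Q$ whose revealed residuals all have magnitude at most $\varepsilon$. Put $q=\varepsilon/(8C|A|H^2)$. Except with probability $Ne^{-nq}\le\varepsilon/(4H)$, the pairs where $|BQ-Q|>\varepsilon$ have sampling probability at most $q$. In that case, since $\|BQ-Q\|\le2H$, coverage gives $|E^\pi_\rho\delta^Q_t|\le\varepsilon+2HC|A|q$ for every $\pi$ and $t$. Applying (2) to an optimal policy and to $\pi_Q$ yields

$$J^*-J(\pi_Q)\le2H(\varepsilon+2HC|A|q)=2\varepsilon H+\varepsilon/2.$$

No loss exceeds $2H$, so the exceptional event contributes at most $\varepsilon/2$. □

### 3.2 Tests Based on Sample Backups

Now suppose that the learner has only episodes of length $k$. A *test* is a sequence $w=(w_0,\ldots,w_{k-1})$ in which $w_t$ is a function of $x_0,a_0,\ldots,x_t,a_t$. The *score* of $Q$ on an episode is

$$S(Q,w)=\sum_{t<k}\gamma^t\big(w_t\delta^Q_t-\varepsilon|w_t|\big).$$

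The expected score of $Q^\circ$ is nonpositive on every test.

Following Xie and Jiang (2021), we build tests for $Q$ by comparing it with each candidate $Q'$. Put

$$D=Q-Q',\qquad g(x)=V_{Q'}(x)-Q'(x,\pi_Q(x)),\qquad G_t=\sum_{i\le t}\gamma^ig(x_i).$$

Thus $g\ge0$, and $G_t$ is the loss that $Q'$ attributes to the choices of $\pi_Q$ through time $t$. We also use the importance weights (Precup, Sutton, & Singh, 2000)

$$I_t=|A|^{t+1}\,\mathbf 1\{a_i=\pi_Q(x_i)\text{ for all }i\le t\}.$$

Multiplying a function of the episode through $x_{t+1}$ by $I_t$ converts its expectation under random actions into its expectation under $\pi_Q$.

Let $K=12\varepsilon H$. The candidate $Q$ takes the following tests, the first two kinds once for each $Q'$.

- *Level tests.* For $l=0,\ldots,\lfloor2H/\varepsilon\rfloor$, let level $l$ be the set of pairs with $l\varepsilon\le|D(x,a)|<(l+1)\varepsilon$. Take $w_0=-\operatorname{sgn}D(x_0,a_0)$ if $(x_0,a_0)$ is in level $l$ and $w_0=0$ otherwise. Take $w_t=0$ for $t>0$.
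- *Threshold tests.* For $i=0,\ldots,\lceil\log_2C\rceil$, take $w_t=-I_t\mathbf 1\{G_t>iK\}$.
- *Start test.* Take $w_t=-I_t\,\rho(x_0)/\mu(x_0)$.

A candidate *survives* if its average score on each of its tests is at most

$$\eta=\frac{\varepsilon^3}{12C^2|A|H^2}.$$

The learner returns $\pi_Q$ for a survivor maximizing $\sum_x\rho(x)V_Q(x)$. If there is no survivor, it returns an arbitrary policy.

### 3.3 Some Preliminary Observations

Define

$$n_0=\left\lceil3200\,C^5|A|^2H^8\varepsilon^{-6}\ln\frac{32N^2CH^2}{\varepsilon^2}\right\rceil.$$

**Lemma 3.1** *Given $n\ge n_0|A|^k$ episodes, with probability at least $1-\varepsilon/(4H)$ every average score is within $\eta$ of its expectation.*

*Proof.* There are at most $N^2(2H/\varepsilon+\log_2C+4)\le4N^2CH/\varepsilon$ scores. Every test has $|w_t|\le C|A|^k$ and $E|w_t|\le1$. Since $|\delta_t^Q|\le2H$, each score satisfies $|S|\le3H^2C|A|^k$ and $E|S|\le3H^2$, and hence $ES^2\le9H^4C|A|^k$. By Bernstein's inequality, its average deviates by more than $\eta$ with probability at most

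$$2\exp\left(-\frac{n\eta^2}{22H^4C|A|^k}\right).$$

A union bound finishes the proof. □

For the next two lemmas, assume that this event occurs. Then $Q^\circ$ survives, and every survivor has expected score at most $2\eta$ on each of its tests. Fix a survivor $Q$, take $Q'=Q^\circ$, and write $\pi=\pi_Q$ and $d=V_Q-V_{Q^\circ}$. We have

$$\delta^Q_t-\delta^{Q^\circ}_t=\gamma d(x_{t+1})-D(x_t,a_t),\qquad D(x,\pi(x))=d(x)+g(x).\tag{3}$$

Since the residual of $Q^\circ$ has magnitude at most $\varepsilon$ everywhere, each test taken by $Q$ satisfies

$$E\sum_{t<k}\gamma^tw_t\big[\gamma d(x_{t+1})-D(x_t,a_t)\big]\le2\varepsilon\,E\sum_{t<k}\gamma^t|w_t|+2\eta.\tag{4}$$

The level tests force $Q$ to lie within order $\varepsilon H$ of $Q^\circ$ almost everywhere.

**Lemma 3.2** *Let $Y=\{x:\max_a|D(x,a)|>5\varepsilon H\}$. Every covered distribution gives $Y$ probability at most $\varepsilon/(2CH)$.*

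*Proof.* Let $q_l$ be the probability that $(x_0,a_0)$ is in level $l$, and call the level *light* if $q_l<2\eta/\varepsilon$. There are at most $3H/\varepsilon$ levels, so the light ones have total probability at most $6H\eta/\varepsilon^2=\varepsilon/(2C^2|A|H)<1$. Let $Y'$ be the set of states $x$ for which some pair $(x,a)$ is in a light level. Then $\mu(Y')\le\varepsilon/(2C^2H)$, so every covered distribution gives $Y'$ probability at most $\varepsilon/(2CH)$.

Let $l$ be the highest level that is not light, and put $z=(l+1)\varepsilon$. Outside $Y'$ we have $|d(x)|\le\max_a|D(x,a)|\le z$, and everywhere we have $|d|\le2H$. Each next-state distribution is covered, so

$$E\{|d(x_1)|\mid x_0,a_0\}\le z+\varepsilon.$$

Apply (4) to the test for level $l$ and divide by $q_l$. This gives $(z-\varepsilon)-\gamma(z+\varepsilon)\le3\varepsilon$. Hence $z\le5\varepsilon H$, and $Y\subseteq Y'$. □

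By (3), $g\le10\varepsilon H$ outside $Y$, and $g\le2H$ everywhere. Thus, when $x$ has a covered distribution,

$$E|d(x)|\le6\varepsilon H,\qquad Eg(x)\le11\varepsilon H.\tag{5}$$

This permits a loss of order $\varepsilon H$ at every step. The threshold tests limit the total over $k$ consecutive steps to order $\varepsilon H\log C$. The proof is in the spirit of Khas'minskii (1959): a bound on the expected remainder of a nonnegative sum yields an exponential tail.

**Lemma 3.3** *For every covered distribution $\nu$,*

$$E^\pi_\nu G_{k-1}\le K\min\{(1-\gamma^k)H,\ \log_2C+3\}.$$

*Proof.* The first bound follows from (5). For the second, write $G=G_{k-1}$ and put

$$\varphi_i=E^\pi_\mu\max\{G-iK,0\},\qquad p_i=\Pr\nolimits^\pi_\mu\{G>iK\}.$$

On the event $G>iK$, let $\tau$ be the first time at which $G_\tau>iK$. Since $G_t$ is nondecreasing, the indicator in threshold test $i$ equals one exactly when $t\ge\tau$. By (3), the sum in (4) telescopes, giving

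$$E^\pi_\mu\left\{\mathbf 1\{G>iK\}\left[\sum_{t=\tau}^{k-1}\gamma^tg(x_t)+\gamma^\tau d(x_\tau)-\gamma^kd(x_k)\right]\right\}\le2\varepsilon Hp_i+2\eta.$$

The inner sum is at least $G-iK$. The two terms involving $d$ have total magnitude at most

$$10\varepsilon H+2H\sum_{t=0}^k\gamma^t\mathbf 1\{x_t\in Y\},$$

and by Lemma 3.2 the second summand has expectation at most $\varepsilon H/C$. Since $2\eta\le\varepsilon H/C$, we obtain

$$\varphi_i\le Kp_i+\xi,\qquad\text{where }\xi=2\varepsilon H/C.$$

For $i\ge1$ we have $Kp_i\le\varphi_{i-1}-\varphi_i$, so $\varphi_i\le(\varphi_{i-1}+\xi)/2$. Starting from $\varphi_0\le K+\xi$, induction gives $\varphi_i\le2^{-i}K+\xi$. Taking $i=\lceil\log_2C\rceil$ and using $\nu\le C\mu$, we conclude that

$$E^\pi_\nu G\le iK+C\varphi_i\le(i+1)K+2\varepsilon H\le K(\log_2C+3).$$

□

### 3.4 Derivation of the Performance Bound

**Theorem 3.1** *On every learning problem, the learner of Section 3.2, given at least $n_0|A|^k$ episodes of length $k$, has expected loss at most*

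$$2\varepsilon H+\varepsilon+54\,\varepsilon H\Lambda_k.$$

*Proof.* Assume the event of Lemma 3.1, and let $Q$ be the selected candidate. Since $Q^\circ$ survives, (1) and the selection rule give $J^*\le\sum_x\rho(x)V_Q(x)+\varepsilon H$. By (2),

$$J^*-J(\pi)\le\varepsilon H+E^\pi_\rho\sum_{t\ge0}\gamma^t(-\delta^Q_t).$$

The start test bounds the contribution of the times $t<k$ by $\varepsilon(1-\gamma^k)H+2\eta$. By (3), the times $t\ge k$ contribute

$$E^\pi_\rho\left\{\sum_{t\ge k}\gamma^t(-\delta^{Q^\circ}_t)+\gamma^kd(x_k)+\sum_{t\ge k}\gamma^tg(x_t)\right\}.$$

The first term contributes at most $\varepsilon\gamma^kH$. By (5), the second contributes at most $6\varepsilon H\gamma^k\le6\varepsilon H\Lambda_k$. Split the third into blocks of $k$ steps, each of which begins from a covered distribution. Lemma 3.3 and the inequality $\log_2C+3\le4\log_2C$ bound its contribution by

$$\frac{\gamma^k}{1-\gamma^k}\,K\min\{(1-\gamma^k)H,\ 4\log_2C\}\le48\,\varepsilon H\Lambda_k.$$

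The loss is therefore at most $2\varepsilon H+2\eta+54\varepsilon H\Lambda_k$. Finally, $2\eta\le\varepsilon/2$, and failure of the event of Lemma 3.1 contributes at most $\varepsilon/2$. □

Knowledge of $\mu$ and $\rho$ is used only to obtain the factor $\gamma^k$ in $\Lambda_k$. Suppose the start test is omitted and an arbitrary survivor is chosen. Applying (2) to $Q^\circ$ and then using Lemma 3.3 gives the same bound with $\gamma^{-k}\Lambda_k$ in place of $\Lambda_k$.

## 4 Results For Arbitrary Learners

To match Theorem 3.1, an example must contain decisions with stakes of order $\varepsilon H$ that the data cannot resolve. A good policy must also face about $\log C$ of these decisions in every $k$ steps. We first build such an example with part of the state hidden, and then make it fully observed by enlarging the state space.

### 4.1 Types, Words, and Expansions

A *core problem* is a Markov decision problem on a set $\mathcal S\times\Omega$. We call the two components of its state the *type* and the *word*.

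Given a positive integer $M$, an *expansion* of the core problem has state set

$$X=\mathcal S\times\{1,\ldots,8M^2|\Omega|\}.$$

Within each type, a *labeling* assigns a word to each index, using every word exactly $8M^2$ times. Each state then represents a core state and inherits its rewards. A transition draws the next core state and then a uniformly random representative of it.

The optimal value functions are inherited from the core problem. If $\mu$ is uniform on $X$, then

$$p^a_{xy}\le\frac1{8M^2}=|\mathcal S||\Omega|\,\mu(y).\tag{6}$$

Consider a procedure that draws at most $M$ states in all. It draws each one either by applying an action at its current state or by starting afresh, uniformly on $X$ or uniformly within a type. It sees types, indices, and rewards. We compare two experiments.

- In the *real experiment*, it acts in an expansion with a uniformly random labeling.
- In the *ideal experiment*, it acts in the core problem, and each state is displayed as its type together with an independent uniform index.

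Hiding a partition in a large state space is a standard device (see, e.g., Foster et al., 2022; Jia et al., 2024). We need the following form of it.

**Lemma 4.1** *The records of the two experiments, including the core states, are within total variation distance $1/8$.*

*Proof.* Fix the procedure's internal randomness, and suppose that the records agree so far. The next action, reward, and core state have the same conditional distribution in both experiments. In either experiment, the next index repeats one already seen within that type with probability at most $M/(8M^2)$.

In the real experiment, all labelings consistent with the record give it the same likelihood. The labeling is therefore conditionally uniform among them, and by symmetry all unseen indices of the type are equally likely to come next. They are also equally likely in the ideal experiment. Hence the next indices can be coupled to agree except with probability $1/(8M)$. Summing over the $M$ draws proves the lemma. □

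### 4.2 The Example

Assume $\varepsilon\le H^{-2}$, and fix integers $k\ge1$ and $1\le j\le\min\{k,H\}$. Put

$$\Delta=\gamma\varepsilon H/4,\qquad\text{so that}\qquad\Delta H\le1/4.$$

We define a core problem for each $\theta\in\{+1,-1\}$. Name two of the actions $+1$ and $-1$. Every reward is $+1$ or $-1$ and is drawn independently of the next state, so we need only specify its mean.

There are $2k+4$ types. The first $2k$ are *positions* $0,\ldots,2k-1$. The successor of position $i$ is $i+1$, except that the successor of $2k-1$ is $k$. The positions thus form a corridor of length $k$ leading into a loop of length $k$. Positions $k,\ldots,k+j-1$ are *choice positions*, and the others are *plain*. The remaining four types are *exits* $e(b,\sigma)$, with $b,\sigma\in\{+1,-1\}$.

A word is a list $(u_0,v_0,\ldots,u_{j-1},v_{j-1})$ of $2j$ signs.

At a plain position, only action $+1$ is *allowed*. At a choice position or an exit, both $+1$ and $-1$ are allowed. Any other action is a *reset*, which gives reward $-1$ and leads to a uniformly random core state, as in the familiar combination lock. The allowed actions behave as follows.

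1. **At a plain position**, the mean reward is $0$ and the process moves to the successor position. The word is unchanged, except that on leaving position $0$ all its signs are set to $+1$.

2. **At choice position $k+i$**, put $\sigma=\theta u_i$. Action $a$ has mean reward $-\Delta\mathbf 1\{a\ne\sigma\}$. The process either *stays*, moving to the successor position with the same word, or *leaves*, moving to $e(a,\sigma)$ with a fresh uniform word. If $u_i=+1$, it stays exactly when $v_i=+1$. If $u_i=-1$, a fair coin decides.

3. **At exit $e(b,\sigma)$**, action $a$ has mean reward
$$-\frac\varepsilon2\mathbf 1\{b=\sigma\}+\frac\varepsilon2\begin{cases}u_0a&\text{if }b=\theta,\\u_0&\text{if }b\ne\theta.\end{cases}$$
The process remains at the same exit with a fresh uniform word.

At an exit with $b=\theta$, the right action always makes the last term positive. At an exit with $b\ne\theta$, the action has no effect on that term. Without the word, one sample per state cannot distinguish these cases, although their average values differ by $\varepsilon H/2$. The choice positions turn this uncertainty about values into uncertainty about actions, and the loop makes the resulting mistakes recur.

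### 4.3 Some Properties of the Example

**Lemma 4.2** *In the core problem with parameter $\theta$, $V^*=0$ at every position. A reset has $Q^*=-1$, and an allowed action $a$ at a choice position has $Q^*=-\Delta\mathbf 1\{a\ne\theta\}$. Furthermore, there is a function $Q_\theta$ of the type and action alone such that*

$$\|Q_\theta\|\le H,\qquad\|Q_\theta-Q^*\|\le\varepsilon/2,\qquad\|BQ_\theta-Q_\theta\|\le\varepsilon.$$

*Proof.* Put

$$U(b,\sigma)=\frac{\varepsilon H}2\big(\mathbf 1\{b=\theta\}-\mathbf 1\{b=\sigma\}\big).$$

Let $V$ be $0$ at positions and $U(b,\sigma)+(\varepsilon/2)u_0\mathbf 1\{b\ne\theta\}$ at exit $e(b,\sigma)$. We check that $V$ satisfies the Bellman equation.

The four values of $U$ sum to zero, so $V$ has mean zero over the core states. A reset therefore has backed-up value $-1$. This never exceeds $V$, because $|V|\le\varepsilon H\le1$.

At an exit, an allowed action has backed-up value

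$$\gamma U(b,\sigma)-\frac\varepsilon2\mathbf 1\{b=\sigma\}\pm\frac\varepsilon2,\tag{7}$$

where the sign is $u_0a$ if $b=\theta$ and $u_0$ otherwise. Since $(1-\gamma)U(b,\sigma)=(\varepsilon/2)(\mathbf 1\{b=\theta\}-\mathbf 1\{b=\sigma\})$, the maximum of (7) over $a$ equals $V$.

At a plain position, the allowed action has backed-up value $0$. At choice position $k+i$ with $u_i=+1$, we have $\sigma=\theta$ and $U(a,\sigma)=0$, so action $a$ has backed-up value $-\Delta\mathbf 1\{a\ne\theta\}$. With $u_i=-1$, its backed-up value is

$$-\Delta\mathbf 1\{a\ne\sigma\}+\frac\gamma2U(a,\sigma)=-\Delta\mathbf 1\{a\ne\sigma\}+\Delta\big(\mathbf 1\{a=\theta\}-\mathbf 1\{a=\sigma\}\big)=-\Delta\mathbf 1\{a\ne\theta\}.$$

In both cases the maximum over $a$ is $0$.

Thus $V=V^*$, and the backed-up values just computed are $Q^*$. They depend on the word only through the last term of (7). Let $Q_\theta$ be the average of $Q^*$ over words, which removes that term. The first two bounds follow at once, and the third follows from (1). □

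Next we show that random exploration reveals little about $\theta$.

**Lemma 4.3** *Suppose the training episodes contain $m$ transitions in all. In the ideal experiment, the distributions of the learner's data for $\theta=+1$ and $\theta=-1$ are within total variation distance $m|A|^{-k}$. If no episode is longer than $k$, they are identical.*

*Proof.* It suffices to compare the records of types, actions, and mean rewards. The indices and actual rewards are obtained from these by a randomization that does not involve $\theta$.

Define a *reference process* on types, with no words and no $\theta$. It follows the rules of Section 4.2 with two changes. At a choice position, $\sigma$ is a fresh fair sign, and an independent fair coin decides whether to leave. At an exit, the last term of the mean reward is $\varepsilon/2$ times a fresh fair sign.

Cut each episode after every reset, and call the pieces *runs*. Each run starts from a fresh uniform core state. Call a run *long* if it has more than $k$ transitions and its first $k+1$ states are all at positions. We claim that, for either $\theta$, a record with no long run has the same probability as under the reference process.

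An exit can be left only by a reset. So in a run that is not long, all transitions from positions are among the first $k$. If the run starts at position $0$, none of these transitions is from a choice position. If it starts at any other position, its uniform initial word is unchanged until it leaves or resets. Since the loop has length $k$, each pair $(u_i,v_i)$ is consulted at most once in those $k$ transitions, and it is uniform given the preceding record. Hence $\sigma=\theta u_i$ is a fair sign, and given $\sigma$ the process leaves with probability $1/2$. At an exit, $u_0$ is fresh at every step, so both $u_0$ and $u_0a$ are fair signs given the preceding record and the action. This proves the claim.

In the reference process, a transition from a position moves to the successor position without a reset with probability $1/|A|$. This is immediate at a plain position, and at a choice position the probability is $(2/|A|)(1/2)$. A long run therefore begins at any given transition with probability at most $|A|^{-k}$.

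Consequently, the two distributions agree on a set of records of probability at least $1-m|A|^{-k}$. If no episode is longer than $k$, there are no long runs at all. □

### 4.4 Derivation of the Lower Bounds

**Theorem 4.1** *Let $\varepsilon\le H^{-2}$. Let $k$ and $j$ be integers with $1\le j\le\min\{k,H\}$ and $(2k+4)4^j\le C$. Consider any learner whose episodes contain $m$ transitions in all, and suppose that either no episode is longer than $k$ or $m\le|A|^k/4$. Then there is a learning problem on which its expected loss is at least*

$$\frac{\varepsilon}{64(1-\gamma)^2}\cdot\frac{\gamma^{k+1}(1-\gamma^j)}{1-\gamma^k}.$$

*The problem has $O(C(m+k+H)^2)$ states and two candidates, one of which is within $\varepsilon/2$ of $Q^*$.*

*Proof.* Expand the example with $M=2m+2k+\lceil H\rceil$. Let $\mu$ be uniform on $X$, let $\rho$ be uniform on the states at position $0$, and let $\mathcal Q=\{Q_{+1},Q_{-1}\}$. Then $\rho\le(2k+4)\mu$. By (6) and Lemma 4.2, every choice of $\theta$ and labeling gives a learning problem of the required kind. What the learner is told in advance is the same for all these choices. We draw $\theta$ and the labeling uniformly and bound the average loss.

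Run the returned policy from $\rho$. Unless it resets, the word becomes all $+1$ after one step, and the process passes through the corridor and then remains on the loop. It is at a choice position at the times

$$T=\{t\ge k:\ t\bmod k<j\},$$

whose total discounted weight is

$$W=\sum_{t\in T}\gamma^t=\frac{\gamma^k(1-\gamma^j)}{(1-\gamma)(1-\gamma^k)}.$$

For $t\in T$ and $b=\pm1$, let $F^b_t$ be the event that there is no reset before time $t$ and $a_t=b$.

By (2) applied to $Q^*$, the loss is the expectation of $\sum_t\gamma^t[V^*(x_t)-Q^*(x_t,a_t)]$, a sum of nonnegative terms. By Lemma 4.2, a wrong choice at a time $t\in T$ before the first reset contributes $\gamma^t\Delta$. A first reset at time $\tau$ contributes $\gamma^\tau$, which is at least $\Delta\sum_{t\ge\tau}\gamma^t$. Therefore

$$E\{J^*-J(\pi)\}\ge\Delta\sum_{t\in T}\gamma^t\big(1-\Pr\{F^\theta_t\}\big).\tag{8}$$

Let $T_0$ consist of the times in $T$ that fall in the first $\lceil H/k\rceil$ circuits of the loop. Then $|T_0|=j\lceil H/k\rceil\le2H$. Since $\gamma^H\le1/2$, these times carry weight at least $W/2$. For $t\in T_0$, the training episodes and the run through time $t$ together draw at most $M$ states.

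Fix $t\in T_0$, and consider the ideal experiment. Stop it as soon as the returned policy selects a reset or selects $a_t$. We couple what is observed for $\theta=+1$ with what is observed for $\theta=-1$, using the same internal randomness for the learner and the policy.

By Lemma 4.3, the training data can be made to agree except with probability $1/4$. During the stopped run, the types follow the same fixed sequence in both cases, and the indices can be made to agree. The mean rewards differ only at times in $T_0$, and there only by $\Delta$, so each such reward can be made to agree except with probability $\Delta/2$. The coupling thus fails with probability at most

$$\frac14+2H\cdot\frac\Delta2\le\frac12.$$

The events $F^{+1}_t$ and $F^{-1}_t$ are disjoint and are determined by the stopped observations. Hence, in the ideal experiment,

$$\Pr\{F^{+1}_t\mid\theta=+1\}+\Pr\{F^{-1}_t\mid\theta=-1\}\le\frac32,$$

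which says that $\Pr\{F^\theta_t\}\le3/4$. By Lemma 4.1, $\Pr\{F^\theta_t\}\le7/8$ in the real experiment.

Substituting in (8) shows that the average loss is at least $\Delta W/16$, which is the stated bound. Some $\theta$ and some labeling attain at least the average. □

For example, take $k=j=1$ and $C\ge24$. Then for any fixed number of isolated transitions, every learner loses at least $\gamma^2\varepsilon/(64(1-\gamma)^2)$ on some problem. On that same problem, the greedy policy for one of the two candidates is exactly optimal from $\rho$.

For very large $k$ the bound of Theorem 4.1 vanishes, and a simpler example takes over.

**Proposition 4.1** *For every learner using finitely many transitions, there is a learning problem on which its expected loss is at least $\varepsilon H/8$. The problem has a candidate within $\varepsilon/2$ of $Q^*$.*

*Proof.* Use a core problem with one type and a word $u\in\{+1,-1\}$ that is drawn afresh at every step. Let action $a$ give reward $\varepsilon\mathbf 1\{a=u\}$. The constant function $\varepsilon/2+\gamma\varepsilon H$ is within $\varepsilon/2$ of $Q^*$, and we take it as the only candidate. If the learner uses $m$ transitions, expand with $M=2m+\lceil H\rceil$ and let $\mu=\rho$ be uniform. By (1) and (6), this is a learning problem.

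In the ideal experiment, the returned policy matches the current word with probability at most $1/2$ at each step. By Lemma 4.1, in the real experiment it does so with probability at most $5/8$ at each of the first $\lceil H\rceil$ steps. These steps have discounted weight at least $H/2$, and each mismatch costs $\varepsilon$. The average loss over labelings is therefore at least $3\varepsilon H/16$. □

We can now match the upper and lower bounds.

**Corollary 4.1** *If $\gamma\ge1/2$, $\varepsilon\le H^{-2}$, and $C\ge16(k+2)^2$, then*

$$\frac{\varepsilon H(1+\Lambda_k)}{2100}\le L_{\rm len}(k)\le54\,\varepsilon H(1+\Lambda_k).$$

*The lower bound also holds for $L_{\rm tot}(m)$ whenever $m\le|A|^k/4$.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, take

$$j=\min\left\{k,\ \lfloor H\rfloor,\ \left\lfloor\log_4\frac C{2k+4}\right\rfloor\right\}.$$

Since $C/(2k+4)\ge2\sqrt C\ge24$, the last entry is positive and at least $(\log_2C)/8$.

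If $j=k$, then $W=\gamma^kH\ge\Lambda_k$. Otherwise $j\ge\min\{H,\log_2C\}/8$. Since $j\le H$, we also have $(1-\gamma^j)H\ge(1-e^{-j/H})H\ge j/2$, and it follows that $W\ge\Lambda_k/16$.

Theorem 4.1 thus gives a loss of at least $\Delta W/16\ge\varepsilon H\Lambda_k/2048$. The larger of this and the bound $\varepsilon H/8$ of Proposition 4.1 is at least $\varepsilon H(1+\Lambda_k)/2056$. □

**Corollary 4.2** *Let $\gamma\ge1/2$ and $\varepsilon\le H^{-2}$, and put $\ell=\log_{|A|}m$. If $(Hn_0)^2\le m\le|A|^H$ and $C\ge16(\ell+5)^2$, then, with absolute implied constants,*

$$L_{\rm tot}(m)=\Theta\left(\varepsilon H^2\min\left\{1,\frac{\log_2C}{\ell}\right\}\right).$$

*Proof.* The hypotheses give $4\le\ell\le H$. For the lower bound, use Corollary 4.1 with $k=\lceil\ell\rceil+2$. For the upper bound, use Theorem 3.1 with $k=\lfloor\ell/2\rfloor$, which requires $kn_0|A|^k\le Hn_0\sqrt m\le m$ transitions.

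Both values of $k$ are $\Theta(\ell)$ and at most $H+3$. For such $k$ we have $\gamma^k\ge1/32$ and $k/(4H)\le1-\gamma^k\le k/H$. Hence $1+\Lambda_k=\Theta(H\min\{1,(\log_2C)/\ell\})$ in both cases. □

To illustrate, let $|A|=N=2$, $C=H^3$, and $\varepsilon=H^{-2}$, and let $H$ grow. Then $n_0$ is polynomial in $H$, and the results give the following picture.

| Data available | Loss |
|---|---|
| A sufficiently large polynomial number of full backups | at most $2\varepsilon H+\varepsilon$ |
| Any polynomial number of sampled transitions | $\Omega(\varepsilon H^2)$ |
| $m$ sampled transitions, with $(Hn_0)^2\le m\le2^H$ | $\Theta(\varepsilon H^2\log H/\log m)$ |

For $H\le k\le H^{4/3}$ we have $\Lambda_k=\Theta(\gamma^k\log H)$. By Theorem 3.1 and Corollary 4.1, the order $\varepsilon H$ is therefore reached with $2^{(1+o(1))H\ln\ln H}$ sampled transitions. It is not reached with $2^{cH\ln\ln H}$ transitions for any constant $c<1$.

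## 5 Discussion

The indirect route to a performance bound first converts a Bellman error $\varepsilon$ into a value error $\varepsilon H$, and then converts that into a loss of order $\varepsilon H^2$. Williams and Baird showed that these two worst cases cannot compound for a value function whose residual is small everywhere. Theorem 4.1 shows that they do compound for a learner that sees the residual only through samples from random exploration. The exits supply the first factor of $H$, and the loop supplies the second. In terms of reward per step, the shortfall grows from order $\varepsilon$ to order $\varepsilon(1+\Lambda_k)$.

The example needs no complicated function approximator. Its candidates lie in a linear space of dimension two, and they are constant on each of $2k+4$ groups of states. Nor does it depend on unreachable states or slow mixing. With three or more actions, the exploring process restarts from $\mu$ with probability at least $1/3$ at every step. The bound applies to Q-learning, multistep methods, and model-based methods alike, whenever they are trained on such data.

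On the positive side, the coverage constant enters the loss in Theorem 3.1 only through its logarithm. Amortila, Cao, and Krishnamurthy (2024) showed that the coverage constant can be removed altogether from the approximation term when the function class is approximately closed under backups in the maximum norm. When only one candidate is assumed to have a small residual, Corollary 4.1 shows that the logarithm is necessary once $\log_2C$ is below both $k$ and $H$.

The results have three main limitations. First, they concern random exploration. A learner that chooses its own actions could run both greedy policies in our example and compare their returns. Second, the bounds are shown to match only for $\gamma\ge1/2$, $\varepsilon\le H^{-2}$, and $C\ge16(k+2)^2$. In particular, we do not determine the optimal loss for long episodes when $C$ is held constant. Third, the learner of Section 3 compares all pairs of candidates, and no attempt has been made to optimize the polynomial $n_0$. Its role is to show that the lower bound cannot be raised by more than a constant factor.

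## References

Amortila, P., Cao, T., & Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Amortila, P., Jiang, N., & Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *Proceedings of the 40th International Conference on Machine Learning.* arXiv:2307.13332.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. *Proceedings of the Twelfth International Conference on Machine Learning*, 30–37.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., & Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *Conference on Learning Theory.* arXiv:2111.10919.

Jia, Z., Rakhlin, A., Sekhari, A., & Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

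Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications, 4*, 309–318.

Munos, R. (2003). Error bounds for approximate policy iteration. *Proceedings of the Twentieth International Conference on Machine Learning*, 560–567.

Precup, D., Sutton, R. S., & Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *Proceedings of the Seventeenth International Conference on Machine Learning*, 759–766.

Scherrer, B. & Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *Advances in Neural Information Processing Systems 25.*

Singh, S. P. & Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning, 16*, 227–233.

Sutton, R. S. & Barto, A. G. (2018). *Reinforcement Learning: An Introduction* (2nd ed.). Cambridge, MA: MIT Press.

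Williams, R. J. & Baird, L. C. (1993). *Tight performance bounds on greedy policies based on imperfect value functions.* Technical Report NU-CCS-93-14, College of Computer Science, Northeastern University.

Xie, T. & Jiang, N. (2020). Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. *Conference on Uncertainty in Artificial Intelligence.* arXiv:2003.03924.

Xie, T. & Jiang, N. (2021). Batch value-function approximation with only realizability. *Proceedings of the 38th International Conference on Machine Learning.* arXiv:2008.04990.
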